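\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\textup{E}}
\newcommand{\Reg}{\textup{Regret}_N}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{comment}{Comment}

\title{Exploration vs.\ Exploitation in Team Formation:\\ A Short Proof of the Weakest Link Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A labor platform repeatedly pairs $N$ workers, each of whom is good with probability $p$, and observes only whether both members of a team were good. Johari, Kamble, Krishnaswamy and Li showed that, among policies that never explore with workers known to be good, the optimal regret per worker tends to $\frac34(1-p)$ and is attained by their Exponential Cliques algorithm.

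We give a short proof of this theorem. Both bounds come from one symmetry lemma, valid for every policy, which expresses the fact that a worker's type has no effect on the platform until she meets a good worker. The proof needs no assumption on how quickly a policy learns. It also improves the lower bound for unrestricted policies to $\frac14(1-p)(2+p)-\textup{o}(1)$.
\end{abstract}

\section{Introduction}

A platform that assembles teams often sees the outcome of a job but not the contribution of each worker. It must learn about individuals by reshuffling its teams, and each reshuffle risks wasting a good worker on a bad partner. Johari, Kamble, Krishnaswamy and Li \cite{JKKL} studied this tradeoff for teams of two, with each worker independently of type 1 (with probability $p$) or type 0. In their \emph{Weakest Link} model, a team earns the minimum of its two types.

Their main theorem concerns \emph{non-learning} policies, which keep the discovered 1 workers among themselves. It consists of a lower bound and a matching analysis of the Exponential Cliques algorithm \cite[Propositions 3 and 4]{JKKL}, which together give
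\[
\lim_{N\to\infty}\ \inf_{\phi\text{ non-learning}}\Reg(\phi)=\tfrac34(1-p).
\]
We give a self-contained proof of both halves.

\emph{The lower bound.} The original proof fixes the number of 1 workers, constructs two maps between type assignments, verifies that each is injective, and then bounds the effect of an odd number of 1 workers. We instead fix a time horizon and vary the types of one or two named workers. This gives two exact identities (Lemma~\ref{lma:sym}), from which the bound follows by counting. There is no injectivity to verify and no conditioning on the number of 1 workers. The original hypothesis that learning takes expected time $\textup{o}(N)$ is not needed.

\emph{The upper bound.} The same lemma gives the leading term for Exponential Cliques. For the error term, a one-line recursion for a factorial moment replaces the inductive second moment lemma of \cite{JKKL} and the product estimates that follow it.

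\emph{Learning policies.} The same counting shows that Exponential Cliques is asymptotically optimal among all policies as $p\to1$, and that it can be beaten for small $p$ \cite[Propositions 5 and 6]{JKKL}. The main theorem does not depend on these two complements. We do not treat the separate Strongest Link model of \cite{JKKL}.

\emph{Organization of the paper.} Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:min} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Related Work}\label{sec:lit}

The closest work is \cite{JKKL}, and we know of no other proof of its main theorem. The model and both algorithms below are theirs. So are the idea of exchanging the types of a 0 worker and her first partner of type 1, the observation that Exponential Cliques gives a 0 worker one or two such partners, and the description of the number of cliques as a binomial process. Our contribution is to state the exchange as an identity for arbitrary policies, to combine it with a one-worker identity, and to choose a horizon that absorbs all the boundary effects.

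Changing one parameter and arguing that a policy cannot notice is a standard method for bandit lower bounds \cite{LR,ACFS}. Here the feedback is noiseless, so the two runs being compared agree exactly.

Eichhorn, Banerjee and Kempe \cite{EBK} study the same pairing problem for general symmetric payoffs, with types chosen by an adaptive adversary. Their bounds are for the worst case and do not determine the constant under independent types. Sentenac et al.\ \cite{SYCPV} study matching problems with noisy rewards.

\section{The Model}\label{sec:model}

We use the Weakest Link model of \cite{JKKL}, with rounds numbered from 1.
\begin{enumerate}
\item \textbf{Workers and Types:} There are $N$ workers, with $N$ even. Their types $\theta_i$ are i.i.d.\ Bernoulli$(p)$, where $p\in(0,1)$ is fixed and $q=1-p$. Let $N_0$ and $N_1$ count the workers of each type.

\item \textbf{Decisions and Feedback:} In every round the platform chooses a perfect matching of the workers. It observes the payoff $\min\{\theta_i,\theta_j\}$ of each match $\{i,j\}$. Both members of a match with payoff 1 become \emph{known} 1 workers.

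\item \textbf{Policies:} A policy $\phi$ chooses each matching as a function of the history and of a random seed independent of the types.

\item \textbf{Objective:} Call a match \emph{mixed} if its members have different types, and let $m_t$ be the number of mixed matches in round $t$. The payoff in that round is $(N_1-m_t)/2$ and the optimum is $\lfloor N_1/2\rfloor$, so the loss is $\lfloor m_t/2\rfloor$. Let $\tau$ be the last round with a positive loss. The expected regret per worker is
\begin{equation}\label{eq:regret}
\Reg(\phi)=\frac1N\,\E\sum_{t\ge1}\Big\lfloor\frac{m_t}{2}\Big\rfloor .
\end{equation}
\end{enumerate}

\subsection{Two symmetries}

Fix a policy and a deterministic horizon $T\ge1$. The following definitions refer only to rounds $1,\dots,T$.
\begin{itemize}
\item $M=m_1+\dots+m_T$ is the number of mixed matches.
\item A worker is \emph{unexposed} if she never meets a 1 worker. Let $U_0$ and $U_1$ count the unexposed workers of each type.
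\item A 0 worker and a 1 worker form a \emph{fresh pair} if they meet, and do so before either meets a 1 worker outside the pair. Let $X$ count the fresh pairs. A 0 worker lies in at most one fresh pair, namely with her first partner of type 1.
\item For a fresh pair, consider the first round, if there is one, in which a member meets a 1 worker outside the pair. Each member who does so in that round is a \emph{leader}. Let $Y_0$ count the fresh pairs whose 0 worker is a leader, and $Y_1$ those whose 1 worker is a leader.
\end{itemize}

\begin{lemma}[Symmetry]\label{lma:sym}
For every policy and every horizon,
\[
\E U_0=\frac qp\,\E U_1\qquad\text{and}\qquad \E Y_0=\E Y_1 .
\]
\end{lemma}

\section{Weakest Link}\label{sec:min}

\textbf{Inevitability of Regret.} Lemma~\ref{lma:sym} explains the constant $3/4$. A good policy leaves few 1 workers unexposed. By the first identity, almost every 0 worker then meets a 1 worker. If this meeting creates a fresh pair, the second identity says that the 0 worker is as likely as her partner to be the first to meet another 1 worker. This suggests $3/2$ mixed matches per 0 worker, each costing $1/2$.

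\begin{definition}[A non-learning policy]
A policy is \emph{non-learning} if every known 1 worker is always matched to another known 1 worker.
\end{definition}

\begin{proposition}[Lower bound for non-learning policies]\label{prop:lb}
For every even $N$ and every non-learning policy $\phi$,
\[
\Reg(\phi)\ge\frac34(1-p)-\frac{3}{p\ln N}.
\]
\end{proposition}

We next recall the algorithm of \cite{JKKL}. A \emph{clique} is a set of workers who have all met each other, always with payoff 0, and have met nobody else. A clique contains at most one 1 worker.

\medskip
\noindent\textbf{$k$-stopped Exponential Cliques:} Initially each worker is a clique of size 1. Epoch $j=0,\dots,k-1$ starts with $D_j$ cliques of size $2^j$ and lasts $2^j$ rounds.
\begin{enumerate}
\item If $D_j$ is odd, one clique is moved to a \emph{reserve}. Reserve workers are matched among themselves by any non-learning rule. (A particular rule is prescribed in \cite{JKKL}, but the choice will not matter.)
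\item The remaining cliques are paired up. Two paired cliques play all the matches between them, once each.
\item If one of these matches pays 1, the types in both cliques are determined, and their members \emph{retire} at once. Retired workers are matched to retired workers of their own type. If no match pays 1, the two cliques merge.
\end{enumerate}
The reserve has even size, because $D_0=N$ is even, and it never exceeds $2^k$ workers. Each retirement removes an even number of workers of each type, so these matchings exist.

In the \emph{final phase}, the $W$ workers who have not retired play a round robin, which takes at most $W$ rounds. Known 1 workers are withdrawn from the schedule and matched to each other, and their scheduled partners are matched among themselves. Two 1 workers who were never withdrawn would have met, so at most one 1 worker is unknown at the end. From then on, pairing the known 1 workers incurs no loss.

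\begin{proposition}[Upper bound for Exponential Cliques]\label{prop:ub}
Let $\phi$ be $k$-stopped Exponential Cliques with $k=\lfloor\sqrt{2\log_2N}\rfloor$. Then
\[
\Reg(\phi)\le\frac34(1-p)+N^{-1+\textup{o}(1)}\qquad\text{and}\qquad \E\tau\le N^{\textup{o}(1)}.
\]
\end{proposition}

Propositions~\ref{prop:lb} and~\ref{prop:ub} together are the main theorem.

\subsection{All policies in the regime $p\to1$}

The proof of Proposition~\ref{prop:lb} uses the non-learning property only to count fresh pairs. Every policy creates fresh pairs in its first round, and this gives the following bound.

\begin{proposition}\label{prop:all}
For every even $N$ and every policy $\phi$,
\[
\Reg(\phi)\ge\frac14(1-p)(2+p)-\frac{3}{p\ln N}.
\]
\end{proposition}

For large $N$, Exponential Cliques is therefore within a factor $3/(2+p)+\textup{o}(1)$ of the best policy, and $3/(2+p)\to1$ as $p\to1$. The constant in \cite[Proposition 5]{JKKL} is $q(p+2p^2)/(2+2p)$. Ours exceeds it by $q^2(2+3p)/(4+4p)$.

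\subsection{The benefit of learning for smaller $p$}

The policy $\textup{EC-L}_1$ of \cite{JKKL} lets known 1 workers explore during epoch 1. We spell it out as follows.

\medskip
\noindent\textbf{$\textup{EC-L}_1$:} Run $k$-stopped Exponential Cliques with $k=\lfloor\sqrt{2\log_2N}\rfloor+2$ and the following changes.
\begin{enumerate}
\item In epoch 1, assign a different successful pair $\{x,y\}$ from round 1 to each of as many pairs of cliques $\{a,b\},\{c,d\}$ as possible. Call $\{a,b,c,d\}$ a \emph{block}.
\item In round 2, play $xa$, $yc$ and $bd$. In round 3, play $xb$ if $b$ is still unknown and $yd$ if $d$ is still unknown, and match the rest of the six by type. All six are then known and retire.
\item If the number of retired 1 workers is now odd, move one retired worker of each type to the reserve. Match the reserve arbitrarily within itself, and play the final round robin without withdrawals.
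\end{enumerate}

\begin{proposition}\label{prop:learn}
If $p<(\sqrt5-1)/2$, and in particular if $p<1/3$, then
\[
\limsup_{N\to\infty}\Reg(\textup{EC-L}_1)<\frac34(1-p).
\]
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

Up to lower-order terms, every policy pays $1/2$ for each 0 worker and a further $1/4$ for each fresh pair. A non-learning policy puts almost every 0 worker in a fresh pair, and Exponential Cliques pays for almost nothing else. Exploration helps when the fresh pairs it avoids outweigh the extra mixed matches it creates. Our bounds do not determine the optimal regret among all policies at a fixed $p$.

\appendix
\section{Proofs of all results}

\begin{proof}[Proof of Lemma~\ref{lma:sym}]
Fix the seed, a worker $i$, and the types of all other workers. A match of $i$ with a 0 worker pays 0 whatever $\theta_i$ is. So the runs with $\theta_i=0$ and $\theta_i=1$ use the same matchings up to and including the first round in which $i$ meets a 1 worker. The event that $i$ is unexposed is therefore independent of $\theta_i$. Summing over $i$ gives $p\,\E U_0=q\,\E U_1$.

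Now fix the seed, two workers $i,j$, and the types of all other workers. Compare the equally likely cases $(\theta_i,\theta_j)=(0,1)$ and $(1,0)$. In both, a match of $i$ with $j$, or of either with an outside 0 worker, pays 0. So the two runs use the same matchings up to and including the first round in which $i$ or $j$ meets an outside 1 worker. These matchings decide whether $\{i,j\}$ is fresh and who its leaders are. The exchange thus preserves freshness and the leaders, while reversing their types. Summing over pairs gives $\E Y_0=\E Y_1$.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:lb} and~\ref{prop:all}]
Let $\phi$ be any policy and write $R=\Reg(\phi)$. We may assume that $R\le1$.

We first choose the horizon. Let $u_t$ be the value of $\E U_1$ at horizon $t$. A 1 worker who is unexposed at horizon $t$ is in a mixed match in round $t$, so $u_t\le\E m_t$. By \eqref{eq:regret},
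\[
\sum_{t=1}^N(u_t+1)\le2NR+2N\le4N .
\]
Since $\sum_{t=1}^N1/t>\ln N$, some $T\le N$ satisfies
\begin{equation}\label{eq:T}
T(u_T+1)\le\frac{4N}{\ln N}.
\end{equation}

At this horizon we have
\[
M\ge N_0-U_0+Y_0,\qquad Y_0+Y_1\ge X-TU_1 .
\]
The first inequality holds because every exposed 0 worker is in a mixed match, and one who is a leader is in at least two. The second holds because a fresh pair without a leader contains an unexposed 1 worker, who has at most $T$ partners. Taking expectations and using \eqref{eq:regret} and Lemma~\ref{lma:sym}, we get
\begin{equation}\label{eq:master}
2NR\ \ge\ \E M-T\ \ge\ qN-\frac qp\,u_T+\frac12\,\E X-\frac12\,Tu_T-T .
\end{equation}

Suppose that $\phi$ is non-learning. When a 0 worker first meets a 1 worker, the latter is not known, so she has never met a 1 worker either. The pair is therefore fresh. Hence $X=N_0-U_0$ and $\E X=qN-(q/p)u_T$. Since $\frac{3q}{2p}+1\le\frac3{2p}$, inequality \eqref{eq:master} gives
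\[
2NR\ge\frac32\,qN-\frac{3}{2p}\,T(u_T+1).
\]
With \eqref{eq:T}, this proves Proposition~\ref{prop:lb}.

For an arbitrary policy, every mixed match in round 1 is a fresh pair, so $\E X\ge\E m_1=pqN$. The same display then holds with $(1+p/2)qN$ in place of $\frac32qN$. This proves Proposition~\ref{prop:all}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ub}]
Take $T=2^k-1$, the end of the last epoch. The final phase has at most $W$ rounds and at most $W^2$ mixed matches, so
\begin{equation}\label{eq:split}
2N\,\Reg(\phi)\le\E M+\E W^2,\qquad\tau\le2^k+W .
\end{equation}

\emph{The epochs.} Let $i$ be a 0 worker who never enters the reserve, and let $G$ be the last union of two paired cliques that contains her. Then $G$ has at most two 1 workers. Until $G$ retires, its members meet only each other and never repeat a match. If the two 1 workers meet, $G$ retires and $i$ has no more mixed matches.

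Suppose that $i$ is exposed. Let $h$ be her first partner of type 1, and let $h'$ be the other 1 worker of $G$, if there is one. The pair $\{i,h\}$ is fresh, since $h$ cannot already have met $h'$. It has at most one leader, since $h'$ cannot meet $i$ and $h$ in the same round. The only further mixed match open to $i$ is with $h'$. It must occur before $h$ meets $h'$, and so it makes $i$ a leader.

The reserve has at most $2^k$ workers, each in at most $2^k$ matches and, if of type 0, in at most one fresh pair. Therefore
\[
M\le N_0+Y_0+4^k,\qquad Y_0+Y_1\le N_0+2^k ,
\]
and Lemma~\ref{lma:sym} gives $\E M\le\frac32qN+2\cdot4^k$.

\emph{The final phase.} Condition on the seed and on the history before epoch $j$. The only observations involving a current clique say that it contains at most one 1 worker. So the cliques are independent, and each has no 1 worker with probability $q/(q+2^jp)\le1/(2^jp)$. Two paired cliques merge only if one of them has no 1 worker. Hence $D_{j+1}$ is binomial with $n=\lfloor D_j/2\rfloor$ trials and success probability at most $2/(2^jp)$. Since $n(n-1)\le D_j(D_j-1)/4$,
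\[
\E[D_{j+1}(D_{j+1}-1)]\le(2^jp)^{-2}\,\E[D_j(D_j-1)] .
\]
Iterating, and using $N^2\le2^{(k+1)^2}$, we obtain
\[
\E[D_k(D_k-1)]\le N^2\,2^{-k(k-1)}p^{-2k}\le2^{3k+1}p^{-2k},
\]
where $D_k$ is the number of cliques left after the last epoch. Now $W\le2^k(D_k+1)$, and $(d+1)^2\le3d(d-1)+4$ for every integer $d$. Thus $\E W^2\le10\,(32/p^2)^k$.

Since $k=\textup{O}(\sqrt{\log N})$, both $4^k$ and $\E W^2$ are at most $N^{\textup{o}(1)}$. Both claims follow from \eqref{eq:split}.
\end{proof}

\begin{comment}
The same bounds hold for the unstopped algorithm of \cite{JKKL}, which continues the epochs until the unknown workers form at most one clique. An epoch $j\ge k$ requires a clique of size $2^j\le W$. These epochs therefore last at most $2W$ rounds in total and contain at most $W^2$ mixed matches.
\end{comment}

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
The blocks are determined by the seed and round 1. Exchanging the types in a fresh pair does not change the payoffs of round 1, so $\E Y_0=\E Y_1$ still holds when we count only fresh pairs that avoid the blocks. The preceding proof then shows that the 0 workers outside the blocks contribute to $\E M$ at most $3/2$ times their expected number, plus $N^{\textup{o}(1)}$. Its bounds on the reserve and on $\E W^2$ are unchanged.

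A 0 worker in a block has mixed matches only in rounds 1 to 3, unless she is moved to the reserve. Define the \emph{excess} of a block as the number of its mixed matches in these rounds, minus $3/2$ times its number of 0 workers. The table lists all cases, with mirror images combined. Given round 1, the probability of a case is proportional to its weight.
\[
\begin{array}{c|c|c|c}
(\theta_a\theta_b,\ \theta_c\theta_d)&\text{weight}&\text{mixed matches by round}&\text{excess}\\\hline
(00,00)&q^4&0+2+2&-2\\
(10,00)&2pq^3&1+1+1&-3/2\\
(01,00)&2pq^3&1+3+1&1/2\\
(10,10)&p^2q^2&2+0+0&-1\\
(01,01)&p^2q^2&2+2+0&1\\
(10,01)&2p^2q^2&2+2+0&1
\end{array}
\]
The weights sum to $q^2(1+p)^2$, so the expected excess is $-2(q-p^2)/(1+p)^2$. By the law of large numbers, the expected number of blocks is $(\beta+\textup{o}(1))N$, where $\beta=\min\{p^2/2,\,(1-p^2)/4\}>0$. By \eqref{eq:split},
\[
\Reg(\textup{EC-L}_1)\le\frac34\,q-\frac{\beta\,(q-p^2)}{(1+p)^2}+\textup{o}(1).
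\]
Finally, $q>p^2$ exactly when $p<(\sqrt5-1)/2$.
\end{proof}

\end{document}
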